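# Detrending Moving Average Algorithm: The Price of Linear Detrending in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Detrending Moving Average (DMA) algorithm removes trends with a linear filter and then takes a mean square. We determine how much any other method, however nonlinear, can gain over this scheme. The task is to decide which of two Gaussian noises underlies a record that also contains an unknown trend, whose amplitude is measured by an arbitrary norm. The answer is the Gaussian type 2 constant $\tau$ of that norm. If any method has error probability $\varepsilon$ against trends of amplitude $(\tau+\sqrt{2\log(1/\varepsilon)})A$, then a suitably weighted DMA statistic has error probability $\varepsilon^{1-o(1)}$ against trends of amplitude $A$, uniformly in the record length and in the noises. Conversely, for every norm, any gain below $\tau-\sqrt{2\log(1/\varepsilon)}$ occurs for some pair of noises. In general the weights depend on scale and position. For stationary noise on a periodic record with a shift-invariant norm, the centered DMA curves of two consecutive even orders suffice, with a stationary version of $\tau$. We also treat estimation of the scaling exponent, and the limit of long records with stationary trends, where the largest gain is found exactly.

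## I. Introduction

Records in climatology, finance and physiology often mix correlated fluctuations with variations imposed from outside. A slow excursion can belong to either component. Any claim of long-range correlation therefore depends on which trends are considered possible and on how they are removed.

Detrended fluctuation analysis (DFA) [1] and the detrending moving average (DMA) algorithm [2,3] subtract a local polynomial and measure the mean square of the remainder. Their behavior under sinusoidal trends, spikes and other nonstationarities has been examined in many numerical studies [4–7]. Carbone and Kiyono [8] analyzed the centered DMA of higher order through its frequency response. As a figure of merit they proposed the detrending power degree, the highest degree of a polynomial that is removed exactly. Höll, Kiyono and Kantz [9] later placed DFA and DMA in a common framework. Estimators designed for smooth trends or level shifts have also been analyzed [10,11].

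These works evaluate particular methods against particular trends. They do not say whether the common design, a linear filter followed by a mean square, is the right one. The aim of this paper is to answer that question for Gaussian noise and for every way of measuring trends by a norm. We compare the weighted DMA with all possible methods, using as figure of merit the largest trend amplitude that a method can tolerate. The largest possible gain turns out to be, up to an additive constant, the factor by which trends can grow when they are replaced by a Gaussian signal with the same second moments. In Banach space theory this factor is the Gaussian type 2 constant [12].

The closest mathematical results come from statistics. For estimating a quadratic functional of a Gaussian mean, quadratic rules perform well on quadratically convex orthosymmetric sets [13] and can fail on other sets [14]. Nonquadratic estimators of a noise variance are optimal under sparse contamination [15,16]. Gaussian priors were used in [17] to prove near-optimality of linear recovery of a mean, and type 2 bodies appear in the algorithms for mean estimation of [18]. We take from [19,20] the construction of tests from a saddle point of exponential moments, including its quadratic version for Gaussian data. To our knowledge, the comparison of such quadratic tests with all tests for an arbitrary norm, its sharp constant, and its realization by DMA curves are new.

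The paper is organized as follows. Section II recalls the algorithm, identifies the statistics it generates, and defines the figure of merit. Section III contains the theorems and their derivation, followed by examples. Section IV summarizes the results and their limits. Three technical steps are given in the Appendixes.

## II. Detrending Moving Average algorithm

Let $x(1),\dots,x(N)$ be the record, and let $y(i)=\sum_{j\le i}x(j)$, with $y(0)=0$. A polynomial of degree $m$ is fitted to $y$ by least squares in a window of $n$ points. The residual $e_{m,n}(i)$ is the difference between $y$ and the fit at a reference point $i$ of the window.

In the *backward* DMA, $i$ is the last point and $n\ge m+2$. In the *centered* DMA, $i$ is the middle point, $m$ is even and $n=2k+1\ge m+3$. The mean of the squared centered residuals is denoted by $\sigma_m^2(n)$ and called the *DMA curve* of order $m$.

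The centered residual is obtained from $y$ by a filter with frequency response

$$R_{m,n}(\omega)=1-\sum_{|t|\le k}K_{m,n}(t)\cos t\omega, \tag{1}$$

where $K_{m,n}$ are the weights of the fit. This response is a polynomial in $v=\sin^2(\omega/2)$. We write $\nabla$ for the backward difference.

### A. Importance of combining two orders

The centered DMA uses odd windows only, so one order provides about half as many scales as there are lags. The next order provides the other half.

**Proposition 1.**

(a) *Let $m$ be even and $k\ge m/2+1$. The functions $R_{m,n}^2$ and $R_{m+2,n}^2$, over all allowed $n\le2k+1$, form a basis of the polynomials in $v$ that have degree at most $2k$ and are divisible by $v^{m+2}$.*

(b) *Let $x$ be $N$-periodic with mean zero, and let the DMA curves be averaged over one period. The linear combinations of $\sigma_m^2(n)$ and $\sigma_{m+2}^2(n)$, $n\le N/2+m+3$, are exactly the shift-invariant quadratic forms in $x$.*

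(c) *For any $m\ge0$, the squared backward residuals $e_{m,n}(i)^2$, over all windows in $\{0,\dots,N\}$, form a basis of the quadratic forms in $\nabla^m x$.*

The proof is in Appendix A.

### B. Detrending power and the surrogate constant

We consider two kinds of record. In both, the data are reduced to a vector

$$u=\xi+g \tag{2}$$

in a Euclidean space $E$. The noise $\xi$ is centered Gaussian with positive definite covariance $\Sigma$. The trend $g$ is deterministic and unknown. Its *amplitude* is $\|g\|$, for a given norm on $E$.

* **Open record.** Here $u=\nabla^mx$ and $E=\mathbb R^{N-m}$. The first $m$ values of $x$ are left arbitrary, so polynomial trends of degree less than $m$ are unrestricted. Since these values may all be zero, no method gains by using them. Every symmetric matrix is called *admissible*. No stationarity is assumed.
* **Periodic record.** Here $u$ is $x$ minus its mean, which is left arbitrary, and $E$ consists of the $N$-periodic sequences of mean zero. The norm is shift invariant. A symmetric matrix is *admissible* if it commutes with the shift, and $\Sigma$ must be admissible.

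A *noise family of spread $L$* is a compact convex set of admissible covariances such that $S/L\le\Sigma\le S$ for all its members, with one admissible $S>0$. Examples are a single noise, and the noises with a given scaling exponent and an uncertain but bounded short-range factor.

Given two families $\mathcal N_0$ and $\mathcal N_1$, a *rule* is any measurable, possibly randomized, way of choosing one of them from the data. Its *error at amplitude $A$* is the supremum of the probability of a wrong choice over both families and all $\|g\|\le A$.

A *DMA test* compares a weighted sum with a threshold. On an open record the sum runs over the squared backward residuals. On a periodic record it runs over the values of the two curves $\sigma_m^2$ and $\sigma_{m+2}^2$. By Proposition 1, the DMA tests are exactly the rules

$$\text{choose }\mathcal N_1\text{ if }\ u^{\mathsf T}Qu>t,\qquad Q\text{ admissible}. \tag{3}$$

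The *detrending power* $D_\varepsilon$ is the supremum of the amplitudes at which some rule has error at most $\varepsilon$. The same supremum for DMA tests is denoted by $D_\varepsilon^{\rm DMA}$.

Finally, let $\mathcal M$ be the set of admissible matrices in the convex hull of $\{gg^{\mathsf T}:\|g\|\le1\}$. Let $Z_M$ be a centered Gaussian vector with covariance $M$. We define the *surrogate constant*

$$\tau=\max_{M\in\mathcal M}\mathbb E\|Z_M\|. \tag{4}$$

On an open record this is the Gaussian type 2 constant of the norm, in its first-moment form. On a periodic record, $Z_M$ is a stationary signal whose power spectrum is an average of trend spectra. It is thus a Gaussian counterpart of the surrogate data of [21].

## III. Analytical derivation of the price of linear detrending

Put $\ell_\varepsilon=\sqrt{2\log(1/\varepsilon)}$. We use three standard results.

* *Gaussian concentration* [22]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ or more with probability at most $e^{-t^2/2}$.
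* *Anderson's inequality* [23]. A centered Gaussian vector $Z$ satisfies $\mathbb P(\|Z+z\|\le t)\le\mathbb P(\|Z\|\le t)$ for every $z$.
* *Sion's theorem* [24]. For a separately continuous convex–concave function on a product of convex sets, one of them compact, the infimum and the supremum can be interchanged.

Let $M\in\mathcal M$. A linear functional of dual norm one is at most one in absolute value on the unit ball, so its value at $Z_M$ has variance at most one. Hence $z\mapsto\|M^{1/2}z\|$ is 1-Lipschitz, and for either sign

$$\mathbb P\big(\pm(\|Z_M\|-\mathbb E\|Z_M\|)\ge\ell_\varepsilon\big)\le\varepsilon. \tag{5}$$

### A. Upper limit of the gain of nonlinear methods

**Theorem 1.** *Consider an open or a periodic record, two noise families of spread $L$, and $0<\varepsilon<1/8$. Suppose that some rule has error at most $\varepsilon$ at amplitude $(\tau+\ell_\varepsilon)A$, where $A>0$. Then some DMA test has error at most $\varepsilon'$ at amplitude $A$, where*

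$$\varepsilon'=(8\varepsilon)^{c(L)}$$

*and $c(L)>0$ depends only on $L$. If each family is a single noise, one can take*

$$\varepsilon'=\min\Big\{\sqrt{8\varepsilon},\ 240\,\varepsilon\,e^{16\sqrt{\log(1/\varepsilon)}}\Big\}. \tag{6}$$

The two families need not be close to each other, and $\varepsilon'$ depends neither on $N$ nor on the norm.

*Proof.* By rescaling the data we may take $A=1$.

*Step 1: exponential moments.* If $u$ is Gaussian with mean $g$ and covariance $\Sigma$, and $Q<\Sigma^{-1}$, completing the square gives

$$\begin{aligned}
\Lambda(Q;\Sigma,g)&:=\log\mathbb E\,e^{u^{\mathsf T}Qu/2}\\
&=-\tfrac12\log\det(I-\Sigma Q)+\tfrac12\,g^{\mathsf T}\big[Q+Q(\Sigma^{-1}-Q)^{-1}Q\big]g.
\end{aligned} \tag{7}$$

This is convex in $Q$ and affine in $gg^{\mathsf T}$.

Let $\theta=(\Sigma_0,g_0,\Sigma_1,g_1)$ range over the compact set where $\Sigma_j\in\mathcal N_j$ and $\|g_j\|\le1$. Let $S_j$ be the dominating matrix of $\mathcal N_j$, with $S_j=\Sigma_j$ for a single noise. For $0<a<1$, $b=1-a$, and admissible $Q$ with $-bS_1^{-1}<Q<aS_0^{-1}$, put

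$$F(Q,a;\theta)=a\Lambda(Q/a;\Sigma_0,g_0)+b\Lambda(-Q/b;\Sigma_1,g_1). \tag{8}$$

Each term is the perspective of a convex function, so $F$ is jointly convex in $(Q,a)$.

Let $F_0$ and $F_1$ be the maxima of the two terms over $\theta$. Compare $u^{\mathsf T}Qu/2$ with the threshold $t=bF_0-aF_1$. By Markov's inequality, the two error probabilities are at most $e^{(F_0-t)/a}$ and $e^{(F_1+t)/b}$. Both equal $e^{F_0+F_1}=e^{\max_\theta F}$. It therefore suffices to show that $\inf_{Q,a}\max_\theta F<\log\varepsilon'$.

By Sion's theorem,

$$\inf_{Q,a}\max_\theta F=\max_\pi\inf_{Q,a}\mathbb E_\pi F, \tag{9}$$

where $\pi$ ranges over the probability laws of $\theta$. Fix such a $\pi$. On a periodic record, $F$ does not change when $g_0$ or $g_1$ is shifted, so we may average $\pi$ over shifts. Then

$$\bar\Sigma_j=\mathbb E_\pi\Sigma_j\in\mathcal N_j,\qquad M_j=\mathbb E_\pi\,g_jg_j^{\mathsf T}\in\mathcal M.$$

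Let $p_j$ be the centered Gaussian density with covariance $C_j=\bar\Sigma_j+M_j$.

*Step 2: replacing the trends by surrogates.* The density $p_j$ is that of the noise $\bar\Sigma_j$ plus an independent trend $Z_{M_j}$. By (4) and (5), this trend has amplitude at most $\tau+\ell_\varepsilon$, except with probability $\varepsilon$. The rule in the hypothesis therefore distinguishes $p_0$ from $p_1$ with both errors at most $2\varepsilon$. Consequently

$$\int\min(p_0,p_1)\le4\varepsilon. \tag{10}$$

Applying the Cauchy–Schwarz inequality to the minimum and the maximum of the two densities gives

$$B:=\int\sqrt{p_0p_1}\le\sqrt{8\varepsilon(1-2\varepsilon)}. \tag{11}$$

Appendix B shows that, for centered Gaussian densities, (10) also implies

$$\min_{0<a<1}\int p_0^{a}p_1^{1-a}\le240\,\varepsilon\,e^{\sqrt{240\log(1/\varepsilon)}}. \tag{12}$$

*Step 3: single noises.* For any $a$, choose $Q=ab(C_0^{-1}-C_1^{-1})$. This matrix is admissible, and it lies in the allowed range because $C_j\ge\Sigma_j$.

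Since (7) is affine in $gg^{\mathsf T}$, its average does not change when $g_j$ is replaced by $Z_{M_j}$. Jensen's inequality then gives

$$\begin{aligned}
\mathbb E_\pi F&\le a\log\int e^{u^{\mathsf T}Qu/(2a)}p_0+b\log\int e^{-u^{\mathsf T}Qu/(2b)}p_1\\
&=\log\int p_0^ap_1^b.
\end{aligned} \tag{13}$$

The equality holds because $u^{\mathsf T}Qu/2$ equals $ab\log(p_1/p_0)$ up to a constant, which cancels between the two terms.

The bounds (11) and (12) do not depend on $\pi$ and are strictly smaller than the corresponding terms in (6). Thus (9) is less than $\log\varepsilon'$.

*Step 4: families.* Put $V=(2eL^3)^2$. Appendix C constructs an admissible $Q$ for which, with $a=1/2$,

$$\mathbb E_\pi F\le\frac{\log B}{24LV}. \tag{14}$$

Together with (11), this proves the first assertion with $c(L)=1/(48LV)$. ∎

On a periodic record, the eigenvalues of $C_j$ are sums of a noise spectrum and a trend spectrum. The proof thus shows that the superposition of spectra, on which the analysis of [8] rests, also limits every nonlinear method once the amplitude is multiplied by $\tau+\ell_\varepsilon$.

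### B. Attainment of the upper limit

**Theorem 2.** *Consider an open or a periodic record. Let $M$ attain the maximum in (4), let $\Sigma>0$ be admissible, and let $0<\varepsilon<1$ and $0<A<\tau-\ell_\varepsilon$. For all sufficiently small $\eta>0$, the two noises with covariances $\eta\Sigma$ and $\eta\Sigma+M$ have the following properties.*

(a) *Some rule has error at most $\varepsilon$ at amplitude $A$.*

(b) *Every rule that compares a quadratic form in $u$ with a threshold has error at least $1/60$ at amplitude $1$.*

*Proof.* (a) Choose the second noise when $\|u\|>\tau-\ell_\varepsilon$. Under the first noise, an error requires $\|\xi\|>\tau-\ell_\varepsilon-A$. The probability of this event tends to zero with $\eta$.

Under the second noise, $u$ is $Z_M$ plus an independent vector. Anderson's inequality and (5) bound the error by

$$\mathbb P(\|Z_M\|\le\tau-\ell_\varepsilon)\le\varepsilon.$$

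(b) Let the rule choose the second noise when $u^{\mathsf T}Qu>t$. We may assume $Q\ne0$. Since $M$ is an average of matrices $gg^{\mathsf T}$, some trend with $\|g\|\le1$ satisfies $g^{\mathsf T}Qg\ge\operatorname{tr}QM$.

Let $\mu_0$ be the mean of the statistic under the first noise with this trend, and $\mu_1$ its mean under the second noise with no trend. Then $\mu_0\ge\mu_1$. By Appendix B, the statistic falls on each side of its mean with probability at least $1/60$. If $t\ge\mu_1$, the rule errs with at least this probability in the second situation. Otherwise $t<\mu_0$, and it does so in the first. ∎

The two theorems determine the price of linear detrending.

**Corollary.** *Let $\varepsilon$ be so small that the number $\varepsilon'$ in (6) is less than $1/60$. Then*

$$\tau-\ell_\varepsilon\ \le\ \sup\frac{D_\varepsilon}{D^{\rm DMA}_{\varepsilon'}}\ \le\ \tau+\ell_\varepsilon, \tag{15}$$

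*where the supremum is over all pairs of single noises with $D_\varepsilon>0$.*

The powers in (15) are finite, because adding to each noise a trend distributed as the other noise makes the two laws equal.

For example, $\varepsilon=10^{-5}$ gives $\varepsilon'<10^{-2}$, and the largest gain is then within $5$ of $\tau$, for every norm and every $N$. In particular, along any sequence of trend classes, the gain of nonlinear methods stays bounded if and only if $\tau$ does.

### C. Estimation of the scaling exponent

Suppose that the noise in $x$ has power spectrum

$$|2\sin(\omega/2)|^{1-2\alpha}h(\omega). \tag{16}$$

The exponent $\alpha$ lies in a fixed compact subinterval of $(0,m+1)$. The unknown factor $h$ lies in a given convex set of even functions with $1/L\le h\le1$.

On a periodic record, (16) gives the eigenvalues of $\Sigma$ at the nonzero Fourier frequencies. On an open record, $\xi$ is stationary with spectrum (16) multiplied by $|2\sin(\omega/2)|^{2m}$.

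**Theorem 3.** *There is a constant $\beta$, depending only on $m$, $L$ and the range of $\alpha$, such that the following holds for large $N$. Suppose that some estimator satisfies*

$$\mathbb P(|\hat\alpha-\alpha|>\delta)\le N^{-\beta}$$

*for all these noises and all trends of amplitude at most $(\tau+\sqrt{2\beta\log N})A$. Then an estimator built from DMA tests satisfies*

$$\mathbb P\big(|\hat\alpha_{\rm DMA}-\alpha|>2\delta+1/N\big)\le2/N$$

*for all these noises and all trends of amplitude at most $A$.*

*Proof.* For fixed $h$, the entries of $\Sigma$ are Lipschitz in $\alpha$ with constant at most $N^C$. The smallest eigenvalue of $\Sigma$ is at least $N^{-C}$. On a periodic record this is immediate. On an open record it follows because a trigonometric polynomial with at most $N$ terms has at most a fraction $1/\pi$ of its energy in $|\omega|<1/N$.

Hence there is a grid of $J\le N^{C'}$ exponents such that rounding $\alpha$ to the grid changes $\alpha$ by at most $1/N$, and changes the law of $u$ by at most $1/N$ in total variation. It remains to treat exponents on the grid.

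Each grid point defines a noise family of spread $L$ after taking the closure, which does not change the error of any rule. For two grid points more than $2\delta$ apart, choosing the one nearer to $\hat\alpha$ has error at most $N^{-\beta}$. Theorem 1 replaces this rule by a DMA test.

Following the usual construction of estimators from tests [25], let $\hat\alpha_{\rm DMA}$ be a grid point that wins all its comparisons, or an arbitrary point if there is none. The true point wins all its comparisons except with probability $J(8N^{-\beta})^{c(L)}$, which is at most $1/N$ for large $\beta$. On that event, every point that wins all its comparisons lies within $2\delta$ of the true one. ∎

### D. Asymptotic behavior for long records

In the limit $N\to\infty$, the term $\ell_\varepsilon$ disappears and the ordinary centered curves can be used without periodic boundaries.

Fix an even $m$, an integer $0\le q\le m+1$, a norm on $\mathbb R^w$, and $1\le p<\infty$. For a stationary sequence $z$ with finite variance, put

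$$|z|=\big(\mathbb E\|(z_1,\dots,z_w)\|^p\big)^{1/p}.$$

Define its spectral measure by $\mathbb E z_0z_t=\int_0^\pi\cos t\omega\,d\mu_z$. Let $Z_\mu$ be the centered stationary Gaussian sequence with spectral measure $\mu$, and set

$$\tau_\infty=\sup_{0<|z|<\infty}\frac{|Z_{\mu_z}|}{|z|}. \tag{17}$$

Assume that $\nabla^qx=\xi+g$, with the first $q$ values of $x$ arbitrary. The noise $\xi$ is centered, stationary and Gaussian, with spectral density $f_0$ or $f_1$. The trend $g$ is independent of the noise, stationary and ergodic, with finite variance and amplitude $|g|$.

Let $A_*$ be the infimum of $\max(|g_0|,|g_1|)$ over the pairs of trends that make the two laws of $\nabla^qx$ equal. Above this amplitude no method can succeed, even from an infinite record.

**Theorem 4.**

(a) *If $A>0$ and $\tau_\infty A<A_*$, there are a fixed linear combination of finitely many values $\sigma_m^2(n)$, $\sigma_{m+2}^2(n)$ and a fixed threshold with the following property. For every trend with $|g|\le A$, their comparison identifies the noise for all large $N$, almost surely.*

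(b) *If $f_1\ge f_0$, then $A_*=|Z_{f_1-f_0}|$.*

(c) *For every $f_0$ and every $\tau'<\tau_\infty$, there are a density $f_1$ and a trend $g$ with $\tau'|g|<A_*$ such that the noise $f_0$ plus $g$ has the same spectrum as the noise $f_1$ alone. The limiting DMA curves then coincide.*

*Proof.* (a) Let $\mathcal S$ be the weak closure of $\{\mu_z:|z|\le A\}$. It is convex, because stationary laws can be mixed. Every $\mu\in\mathcal S$ satisfies $|Z_\mu|\le\tau_\infty A$, since $|Z_\mu|$ depends continuously on finitely many covariances. In particular the total masses are bounded, and $\mathcal S$ is compact.

Consider the compact convex sets of measures

$$\mathcal K_j=\big\{v^{m+1-q}(f_j\,d\omega+d\mu):\mu\in\mathcal S\big\},\qquad j=0,1.$$

Suppose that they intersect. Then $f_0\,d\omega+d\mu_0=f_1\,d\omega+d\mu_1$ on $(0,\pi]$ for some $\mu_0,\mu_1\in\mathcal S$, and therefore

$$d\mu_0\ge(f_1-f_0)_+\,d\omega,\qquad d\mu_1\ge(f_0-f_1)_+\,d\omega. \tag{18}$$

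Take Gaussian trends with the two densities on the right. They are ergodic. In law they are independent summands of $Z_{\mu_0}$ and $Z_{\mu_1}$, so Jensen's inequality bounds their amplitudes by $\tau_\infty A$. With these trends, both records are Gaussian with spectrum $\max(f_0,f_1)$. This contradicts $\tau_\infty A<A_*$.

The two sets are thus disjoint. By the Hahn–Banach and Weierstrass theorems, integration against some polynomial in $v$ separates them strictly.

The noise is mixing and the trend is ergodic, so their sum is ergodic. Hence, almost surely,

$$\sigma_m^2(n)\longrightarrow\int_0^\pi\frac{R_{m,n}^2}{(4v)^{q+1}}\,(f_j\,d\omega+d\mu_g), \tag{19}$$

and likewise for order $m+2$. By Proposition 1(a), the separating integral is a finite linear combination of these limits.

(b) The choice $g_0=Z_{f_1-f_0}$, $g_1=0$ gives $A_*\le|Z_{f_1-f_0}|$. Conversely, suppose that the two laws are equal. Dividing their characteristic functions by that of the noise $f_0$ shows that $g_0$ is distributed as $Z_{f_1-f_0}$ plus an independent copy of $g_1$. Anderson's inequality gives $|g_0|\ge|Z_{f_1-f_0}|$.

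(c) Choose $z$ with $|Z_{\mu_z}|>\tau'|z|$. Concatenate independent copies of $(z_1,\dots,z_k)$, give them independent random signs, and shift the result by a uniform offset in $\{1,\dots,k\}$.

The resulting sequence $g$ is stationary and ergodic. Its covariance is $(1-|t|/k)_+\,\mathbb Ez_0z_t$, so it has a spectral density $s_k$. As $k\to\infty$, the fraction of windows that meet two blocks tends to zero. Thus $|g|\to|z|$ and $|Z_{s_k}|\to|Z_{\mu_z}|$. Take $k$ large, put $f_1=f_0+s_k$, and apply (b). ∎

For $p=2$ and a Euclidean norm, $|z|$ depends only on the spectrum, so $\tau_\infty=1$. In this case the DMA reaches the limit $A_*$ exactly. For instance, if the amplitude is the root mean square of $g$, then (18) and the Gaussian trends used above give

$$A_*^2=\max\Big\{\int_0^\pi(f_1-f_0)_+\,d\omega,\ \int_0^\pi(f_0-f_1)_+\,d\omega\Big\}.$$

For $p<2$, independent variables with rare large values show that $\tau_\infty=\infty$.

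### E. Smooth, abrupt and periodic trends

We now evaluate (4) for common trend classes. On an open record, $g$ is the $m$th difference of the trend in $x$. Put $d=N-m$ and $\|g\|_p=(d^{-1}\sum|g_i|^p)^{1/p}$. Let $\gamma_p$ be the $L^p$ norm of a standard Gaussian variable. The asymptotic values below refer to $N\to\infty$.

| Amplitude of the trend | $\tau$ |
|---|---|
| Any Euclidean norm | $\le1$ |
| $p$-mean, $2\le p<\infty$ | $\sim\gamma_p$ |
| Maximum norm | $\sim\sqrt{2\log N}$ |
| $p$-mean, $1\le p<2$ | $\sim\gamma_pN^{1/p-1/2}$ |
| Sum of the amplitudes of the harmonics (periodic record, $N$ odd) | $\sqrt{\pi(N-1)/8}$ |

For a Euclidean norm, $\mathbb E\|Z_M\|^2$ is an average of values $\|g\|^2\le1$.

For the $p$-means,

$$\mathbb E\|Z_M\|_p\le\gamma_p\Big(d^{-1}\sum_iM_{ii}^{p/2}\Big)^{1/p}.$$

If $p\ge2$, the last factor is at most one by Minkowski's inequality. Independent random signs give $M=I$, which attains the bound asymptotically. For the maximum norm, $M_{ii}\le1$ gives the bound $\sqrt{2\log(2d)}$, and $M=I$ is again asymptotically extremal.

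If $p<2$, the last factor is at most $(d^{-1}\operatorname{tr}M)^{1/2}\le d^{1/p-1/2}$. A single spike at a random position gives $M=d^{2/p-1}I$, which attains the bound asymptotically.

On a periodic record, the $p$-means of any difference of the trend obey the same upper bounds. The lower bounds hold within a factor of two, because subtracting the mean at most doubles the norm.

In the last row there are $H=(N-1)/2$ harmonics. Those of $Z_M$ have Rayleigh amplitudes with mean squares $\nu_j$, where $\sum\nu_j\le1$. Therefore

$$\mathbb E\|Z_M\|=\frac{\sqrt\pi}{2}\sum_j\sqrt{\nu_j}\le\frac{\sqrt{\pi H}}2.$$

A single harmonic with uniformly random frequency and phase gives equality.

The case $m=p=1$ describes trends of bounded total variation, which include level shifts. Here $\tau\sim\sqrt{2N/\pi}$, and the surrogate of a randomly placed jump is a random walk. The last two rows correspond to the abrupt and sinusoidal disturbances studied numerically in [4,5]. For these classes, Theorem 2 exhibits noises for which no choice of linear filters and weights closes the gap.

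## IV. Conclusion

For Gaussian noise and trends measured by a norm, we have established the following facts.

* The weighted DMA generates every quadratic statistic of the reduced data on an open record. On a periodic record, the centered curves of orders $m$ and $m+2$ generate every shift-invariant one.
* At the error levels of Eq. (15), the largest factor by which any method can exceed the detrending power of the weighted DMA is $\tau$, up to the additive term $\ell_\varepsilon$.
* This factor is bounded for trends controlled in $p$-mean with $2\le p<\infty$. It grows as a power of $N$ for the classes containing jumps or sinusoids of unknown frequency.
* At polynomially small error probabilities, the accuracy of any estimator of the exponent in (16) is matched by DMA tests up to a factor of two and a term $1/N$, at the reduced amplitude of Theorem 3.
* For long records with stationary trends, the largest gain is exactly $\tau_\infty$. For mean-square amplitudes there is no gain.

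These results concern the DMA with suitably chosen weights, which may have either sign and depend on the noise families and the trend class. They do not assert that the ordinary least-squares slope of the log–log plot is optimal. On a finite open record the weights also depend on position. Finally, $\tau$ describes the most favorable noises for a nonlinear method, and the gain for a particular noise may be smaller.

Within these limits, the results give a criterion for designing detrending methods. If Gaussian surrogates of the plausible trends are themselves plausible trends, nonlinear detrending can gain only a bounded factor in amplitude. If the surrogates are much larger, there are noises for which it gains a correspondingly large factor.

## Appendix A: Proof of Proposition 1

Let $P_l$ be the orthonormal polynomials on the window $\{-k,-k+1,\dots,k\}$, where $k$ is a half-integer if the window has even length. The polynomial $P_l$ has the parity of $l$, and $P_l(k)\ne0$. These are Hahn polynomials [26]:

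$$\frac{P_l(k-z)}{P_l(k)}={}_3F_2(-l,l+1,-z;1,-2k;1),\qquad l\le2k.$$

In particular, $P_l(k-1)/P_l(k)=1-l(l+1)/(2k)$.

By the Christoffel–Darboux formula, the matrix of the least-squares fit is

$$\Pi(s,t)=\kappa\,\frac{P_{m+1}(s)P_m(t)-P_m(s)P_{m+1}(t)}{s-t},\qquad s\ne t, \tag{A1}$$

with $\kappa\ne0$.

(a) For even $m$, Eq. (A1) gives the known formula [27]

$$K_{m,n}(t)=\kappa P_m(0)P_{m+1}(t)/t.$$

Here $P_m(0)\ne0$, because consecutive orthogonal polynomials have no common zero. Thus $R_{m,n}$ has degree exactly $k$ in $v$. By symmetry, the fit reproduces polynomials of degree $m+1$ at the center. Hence $R_{m,n}=O(\omega^{m+2})$, and $R_{m,n}^2$ is divisible by $v^{m+2}$.

For $k\ge2$, the two highest harmonics are

$$R_{m,n}^2=2K_{m,n}(k)^2\big[\cos2k\omega+2\rho_m\cos(2k-1)\omega+\cdots\big],$$

where

$$\rho_m=\frac{K_{m,n}(k-1)}{K_{m,n}(k)}=\frac{2k-(m+1)(m+2)}{2(k-1)}.$$

Since $\rho_m\ne\rho_{m+2}$, the two orders at a given $k\ge m/2+2$ span polynomials of exact degrees $2k$ and $2k-1$. The smallest window, $k=m/2+1$, supplies degree $m+2$. Every required degree therefore occurs exactly once.

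(b) By Parseval's identity, $\sigma_m^2(n)$ is a constant multiple of

$$\sum_{j\ne0}\frac{R_{m,n}^2(\omega_j)}{v_j}\,|\hat x(\omega_j)|^2,\qquad \omega_j=\frac{2\pi j}N.$$

A shift-invariant quadratic form is an arbitrary weighted sum of the terms $|\hat x(\omega_j)|^2$, with equal weights at $\pm\omega_j$. There are $\lfloor N/2\rfloor$ distinct values $v_j$, all positive. By (a), any weights can be interpolated as soon as $2k\ge m+1+\lfloor N/2\rfloor$.

(c) A backward residual vanishes when $y$ is a polynomial of degree at most $m$. It is therefore a linear combination of the values $u_j=\nabla^{m+1}y(j)=\nabla^mx(j)$ on an interval $[j_1,j_2]$ of $n-m-1$ indices.

Up to sign, its extreme coefficients are $1-\Pi(k,k)$ and $\Pi(k,-k)$. The first is at least $P_{m+1}(k)^2>0$. By (A1) and parity, the second is a nonzero multiple of $P_m(k)P_{m+1}(k)$.

The squared residual thus contains $u_{j_1}u_{j_2}$ with a nonzero coefficient, and otherwise only products belonging to shorter intervals. Each interval occurs exactly once, so the system is triangular. ∎

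## Appendix B: Two estimates for Gaussian quadratic forms

*Probability of each sign.* A nonzero centered quadratic polynomial in a Gaussian vector can be written as

$$Y=\sum_i\big[\lambda_i(z_i^2-1)+c_iz_i\big],$$

with independent standard Gaussian $z_i$. Its variance is $s^2=\sum(2\lambda_i^2+c_i^2)$. Its fourth cumulant is $48\sum(\lambda_i^4+\lambda_i^2c_i^2)\le12s^4$, so $\mathbb EY^4\le15s^4$.

Hölder's inequality gives $(\mathbb E|Y|)^2\ge s^2/15$. Since $\mathbb EY_+=\mathbb E|Y|/2$, the Cauchy–Schwarz inequality yields

$$\mathbb P(Y>0)\ge1/60,\qquad\mathbb P(Y<0)\ge1/60. \tag{B1}$$

*Derivation of Eq. (12).* We use the classical tilting argument. By (10), $p_0\ne p_1$. Let $\phi=\log(p_1/p_0)$, and let $a\in(0,1)$ attain the minimum $e^{-\mathcal I}$ in (12). Exchanging the densities if necessary, assume $a\le1/2$.

The density $p_*=e^{\mathcal I}p_0^ap_1^{1-a}$ is centered Gaussian, and minimality gives $\mathbb E_*\phi=0$. Under $p_*$ we can therefore write

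$$Y:=a\phi=\tfrac12\sum_i\lambda_i(z_i^2-1).$$

We have $p_1=e^{Y-\mathcal I}p_*$ and $p_0=e^{-(1-a)Y/a-\mathcal I}p_*$. Their integrability forces $-1\le-a/(1-a)<\lambda_i<1$. The normalization of $p_1$ then gives

$$\mathcal I=\tfrac12\sum_i\big[-\lambda_i-\log(1-\lambda_i)\big]\ge\tfrac18\sum_i\lambda_i^2=\tfrac14\operatorname{Var}_*Y.$$

By (B1) and the Cauchy–Schwarz inequality, $\mathbb E_*(Y\mid Y<0)\ge-\sqrt{240\,\mathcal I}$. On the set $\{Y<0\}$ the smaller density is $p_1$. Jensen's inequality therefore gives

$$4\varepsilon\ge e^{-\mathcal I}\,\mathbb E_*\big[e^Y\mathbf 1_{Y<0}\big]\ge\tfrac1{60}\,e^{-\mathcal I-\sqrt{240\,\mathcal I}}.$$

If $\mathcal I\le\log(1/\varepsilon)$, this implies (12). Otherwise $e^{-\mathcal I}<\varepsilon$, and (12) holds as well. ∎

## Appendix C: Derivation of Eq. (14)

Put

$$\Psi(T)=\mathbb E_\pi\big[\Lambda(T;\Sigma_0,g_0)+\Lambda(-T;\Sigma_1,g_1)\big].$$

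For $a=1/2$ and $Q=T/2$ we have $\mathbb E_\pi F=\Psi(T)/2$. The allowed range is $-S_1^{-1}<T<S_0^{-1}$.

Let $\lambda_i$ now be the eigenvalues of $C_0^{-1/2}C_1C_0^{-1/2}$, and put $r_i=(\lambda_i-1)/(\lambda_i+1)$. Then

$$-\log B=\sum_i\Delta_i,\qquad \Delta_i=\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}=-\frac14\log(1-r_i^2).$$

We always have $\Delta_i\le|\log\lambda_i|/4$. If $1/V\le\lambda_i\le V$, we also have $\Delta_i\le Vr_i^2/4$. We choose one matrix $T$ for each of three ranges of eigenvalues.

*Moderate eigenvalues.* Let $C=C_0+C_1$ and

$$T=\frac1{4L}\,C^{-1}(C_1-C_0)C^{-1}.$$

Since $S_j\le L\bar\Sigma_j\le LC$, we have $\pm T\le S_j^{-1}/4$. For $\Sigma\in\mathcal N_j$, it follows that $(\Sigma^{-1}\mp T)^{-1}\le2S_j\le2LC$.

Insert this bound in (7), together with $-\log(1-s)\le s+s^2$ for $|s|\le1/2$. This gives

$$\Lambda(\pm T;\Sigma,g)\le\pm\tfrac12\operatorname{tr}\big[T(\Sigma+gg^{\mathsf T})\big]+L\operatorname{tr}\big[TCT(\Sigma+gg^{\mathsf T})\big].$$

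Averaging over $\pi$, we obtain

$$\begin{aligned}
\Psi(T)&\le-\tfrac12\operatorname{tr}[T(C_1-C_0)]+L\operatorname{tr}(TCTC)\\
&=-\frac1{16L}\sum_ir_i^2\ \le\ -\frac1{4LV}\sum_{1/V\le\lambda_i\le V}\Delta_i.
\end{aligned} \tag{C1}$$

*Large eigenvalues.* Use coordinates in which $C_0=I$ and $C_1$ is diagonal. Let $T$ be $t=1/(2L)$ times the projection onto the coordinates with $\lambda_i>V$. This matrix is allowed, because $S_0\le LI$. Only these coordinates enter the statistic, so we restrict all vectors and matrices to them. Let $d_+$ be their number.

For $\Sigma\in\mathcal N_0$ we have $t\Sigma\le I/2$. Hence $\Lambda(T;\Sigma,g)\le t\operatorname{tr}(\Sigma+gg^{\mathsf T})$, whose average is $td_+\le d_+/2$.

For $\Sigma\in\mathcal N_1$,

$$\Lambda(-T;\Sigma,g)=-\tfrac12\log\det(I+t\Sigma)-\tfrac t2\,g^{\mathsf T}(I+t\Sigma)^{-1}g.$$

Put $W=I+t\bar\Sigma_1/L$. The spread condition gives $W\le I+t\Sigma\le L^2W$. By the concavity of $\log\det$, the average of $\Lambda(-T;\Sigma_1,g_1)$ is therefore at most

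$$\begin{aligned}
-\tfrac12\log\det W-\frac{t}{2L^2}\operatorname{tr}(W^{-1}M_1)&\le-\tfrac12\log\det\big(W+tM_1/L^2\big)\\
&\le-\tfrac12\log\det\big(tC_1/L^2\big).
\end{aligned}$$

Since $V=(2eL^3)^2$, we conclude that

$$\Psi(T)\le\frac12\sum_{\lambda_i>V}\log\frac{2eL^3}{\lambda_i}\le-\frac14\sum_{\lambda_i>V}\log\lambda_i\le-\sum_{\lambda_i>V}\Delta_i. \tag{C2}$$

*Small eigenvalues.* Exchanging the two families and the sign of $T$ gives the bound $\Psi(T)\le-\sum_{\lambda_i<1/V}\Delta_i$.

All three matrices are built from $C_0$ and $C_1$ by products and spectral functions, so they are admissible. One of the three ranges carries at least a third of $\sum\Delta_i$. For the corresponding matrix, $\Psi(T)\le(\log B)/(12LV)$, which proves (14). ∎
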